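# Causal versus Non-Causal Scheduling of Real-Time Traffic in Wireless Networks of Bounded Interference Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-hop traffic with deadlines on a conflict graph, with reliable links and finite-state Markovian arrivals. We ask what fraction of the non-causal rate region a causal scheduler can guarantee when only the interference degree $\beta$ of the graph is bounded. For $\beta\ge2$, the best known guarantees tend to $1/2$ as the network grows. We show that the worst-case fraction is
$$\tfrac12+\beta^{-(1+o(1))\beta}\qquad(\beta\to\infty).$$
For every $\beta\geq2$, we design a randomized policy that achieves at least $\frac12+\frac1{18}(30\beta+1)^{-\beta}$, regardless of the network size and the deadlines, and without knowing the traffic model. The policy solves a concave program over independent sets in each slot and is not claimed to run in polynomial time. We then construct networks in which no causal policy can improve the leading term of the exponent, even if it knows the traffic model.

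## I. Introduction

In real-time wireless applications, a packet is useful only if it meets its deadline, and each link requires a prescribed fraction of its packets to do so. Which links should transmit then depends on packets that have not yet arrived. A *causal* scheduler must act without this information, whereas a *non-causal* one sees the future traffic.

Frame-based models [3], [4] avoid the difficulty by revealing the traffic of a frame at its start. Without frames, Kang et al. [5] proved that largest-deficit-first (LDF) scheduling has efficiency ratio at least $1/(1+\beta)$ under i.i.d. traffic, where $\beta$ is the interference degree. Tsanikidis and Ghaderi [1] introduced randomized policies for Markovian traffic. Their AMIX-ND achieves $1-1/e$ in collocated networks, where $\beta=1$. Their AMIX-MS achieves $|\mathcal M|/(2|\mathcal M|-1)$ in a graph with $|\mathcal M|$ maximal independent sets. In [2] they extended these policies to fading channels and showed that max-weight scheduling has efficiency ratio exactly $1/2$. The lower bounds in [1], [2] are proved by comparison with non-causal policies.

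The number $|\mathcal M|$ typically grows exponentially with the network, so the guaranteed advantage of AMIX-MS over $1/2$ vanishes. The interference degree often stays bounded: it is at most $2$ under primary interference and at most $5$ in unit disk graphs. Does a bounded interference degree preserve an advantage over $1/2$, and how large can that advantage be?

Related questions arise in online matching. Fahrbach et al. [6] observed that independent random choices can leave an algorithm at ratio $1/2$, and introduced *online correlated selection* to do better; see also [7], [8]. Those schemes select one element per step. We borrow their separation of planning from rounding, but must select a whole independent set. Our planning step uses discounted weights in the manner of [9], [10]. On the negative side, Kapralov et al. [11] showed that polynomial-time algorithms cannot beat $1/2$ for online submodular welfare unless $\mathrm{NP}=\mathrm{RP}$. Our converse also deactivates demand at random, as their construction does. It makes no complexity assumption, and the deactivation has to be enforced by a fixed interference graph.

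### A. Contributions

**An Advantage Independent of Network Size.** For each $\beta\ge2$, our policy exceeds $1/2$ by a constant that depends only on $\beta$. It draws two schedules in each slot and uses the second to fill the gaps left in the first by packets that were drawn earlier.

**A Matching Limit for Causal Policies.** Relative to the non-causal region, the best worst-case advantage is $\beta^{-(1+o(1))\beta}$. The converse holds in the model of [1], without fading, and allows the policy unlimited computation and full knowledge of the traffic statistics.

## II. Model and Definitions

*Wireless Network Model.* We use the model of [1]. Links are the vertices of a finite graph $G_I$. In each slot, the links of an independent set can each deliver one packet. The *interference degree* is the largest size of an independent set contained in the closed neighborhood of a link.

*Traffic Model.* At most $a_{\max}$ packets arrive at a link in a slot. A packet arriving at time $t$ with deadline $d\le d_{\max}$ can be sent in slots $t,\dots,t+d-1$. Arrivals and deadlines are functions of an irreducible finite Markov chain, whose state may be partly hidden. A causal policy observes only the arrivals and deadlines up to the current slot.

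*Delivery Requirement and Deficit.* Link $l$ has arrival rate $\bar a_l$ and requires delivery ratio $p_l$. Put $\lambda_l=\bar a_lp_l$. Its deficit starts at zero and evolves as
$$w_l(t+1)=[w_l(t)+\tilde a_l(t)-I_l(t)]^+ .$$
Here $I_l(t)$ indicates a delivery, and each arrival contributes either $p_l$ or an independent Bernoulli$(p_l)$ variable to $\tilde a_l(t)$. Write $\|w\|=\sum_lw_l$. A policy *supports* $\lambda$ if
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\|w(s)\|<\infty. \tag{1}$$
Since deficits have bounded increments, (1) gives $\mathbb E\|w(t)\|/t\to0$, and hence
$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathbb E I_l(s)\ge\lambda_l\quad\text{for all }l. \tag{2}$$

*Objective.* Let $\Lambda_\mu$ be the set of vectors supported by a policy $\mu$, and let $\Lambda$ be the union of these sets over causal policies. The efficiency ratio of $\mu$ is $\sup\{\rho:\rho\Lambda\subseteq\Lambda_\mu\}$.

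The *non-causal region* $\Lambda_{NC}$ consists of all $\lambda\geq 0$ for which (2) holds under some schedule that may depend on the whole trajectory of the chain. Thus $\Lambda\subseteq\Lambda_{NC}$. Let $\rho^\star(\beta)$ be the supremum of all $\rho$ such that $\rho\Lambda_{NC}\subseteq\Lambda$ for every graph of interference degree at most $\beta$ and every Markovian traffic process.

## III. Randomized Scheduling Algorithm and Its Optimality

### A. Mixing with a Second Chance

Fix an integer $\beta\ge2$ that bounds the interference degree. Two distinct packets are *neighbors* if their links are equal or interfere. A packet has at most $\beta$ neighbors in any independent set of packets. Set
$$\delta=\frac1{30\beta},\qquad \theta=\Big(\frac\delta{1+\delta}\Big)^{\beta}=(30\beta+1)^{-\beta},\qquad \kappa=15\beta,$$
and define the discount function
$$\varphi(U)=\frac{1-\theta}2U+\frac{2\theta}3U^2-\frac\theta9\cdot\frac{\kappa}{\kappa+1}U^\kappa .$$
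We have $\varphi(0)=0$ and $\varphi'\ge(1-\theta)/2-\theta\kappa/9\ge2/5$ on $[0,1]$. Moreover,
$$\rho_0:=\varphi(1)>\frac12+\frac\theta{18}. \tag{3}$$

The policy works in frames, which place no restriction on the traffic. A frame that starts with deficit vector $w$ lasts $F=\lceil\sqrt{1+\|w\|}\,\rceil$ slots, numbered $1,\dots,F$. Only packets arriving in the frame are considered. The weight $w_v$ of a packet $v$ is the deficit of its link at the start of the frame.

In slot $t$, the policy assigns a probability $x_v(t)$ to each packet that has arrived and has not reached the end of its deadline, *whether or not it has been delivered*. Call these packets *available*, and put $x_v(t)=0$ for all others. Let
$$U_v(t)=\prod_{s<t}(1-x_v(s)).$$

**Definition 1.** The *$j$-trimmed sum* of a nonnegative sequence is its sum after the $j$ largest terms are deleted, or zero if it has at most $j$ terms. A packet $v$ is *mature* at time $t$ if the $(\beta-1)$-trimmed sum of $x_v(1),\dots,x_v(t-1)$ is at least $\delta$.

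**Algorithm 1 (MIX-SC: Mixing with a Second Chance), slot $t$ of a frame.**

1. Using a fixed tie-breaking rule, choose a distribution $\pi_t$ on independent sets of available packets whose marginals $x_v(t)$ maximize the concave function
$$\sum_vw_v\int_0^{x_v(t)}\varphi\big(U_v(t)(1-\xi)\big)\,d\xi. \tag{4}$$
2. Draw a *primary* set $P_t$ and a *secondary* set $S_t$ independently from $\pi_t$.
3. Consider each $v\in S_t$ that belongs to none of $S_1,\dots,S_{t-1},P_1,\dots,P_t$. Let $B$ be its set of mature neighbors in $P_t$. If $B\subseteq\bigcup_{s<t}P_s$, *promote* $v$ with probability $\theta/q_{v,t}(B)$, where, for a fixed set $B$,
$$q_{v,t}(B)=\Pr\Big[B\subseteq\bigcup_{s<t}P_s\ \Big|\ v\notin\bigcup_{s<t}P_s\Big]$$
is computed from $\pi_1,\dots,\pi_{t-1}$.
4. Send the promoted packets, and every undelivered packet of $P_t$ that has no promoted neighbor.

The transmitted set is independent. We show in Section V-B that $q_{v,t}(B)\ge\theta$, so Step 3 is well defined.

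**Theorem 1.** *Let $\beta\ge2$. For every graph of interference degree at most $\beta$ and every Markovian traffic process,*
$$\Big(\frac12+\frac1{18(30\beta+1)^\beta}\Big)\Lambda_{NC}\subseteq\Lambda_{\text{MIX-SC}} .$$
*The same factor is therefore a lower bound on the efficiency ratio of MIX-SC.*

**Remark 1.** For each fixed $\beta$, this exceeds the guarantee of AMIX-MS once $|\mathcal M|$ is large. For $\beta=2$ it does so when $|\mathcal M|>16745$, which includes input-queued switches of size $8\times8$ and larger. The advantage is numerically small, about $1.5\times10^{-5}$ for $\beta=2$, and we have not optimized the constants.

### B. A Limit for All Causal Policies

**Theorem 2.** *For every $c<1$ and all sufficiently large $\beta$, there are a graph of interference degree at most $\beta$ and a Markovian traffic process such that $(\frac12+\beta^{-c\beta})\Lambda_{NC}\not\subseteq\Lambda$.*

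**Corollary 2.1.** *As $\beta\to\infty$, $\rho^\star(\beta)=\frac12+\beta^{-(1+o(1))\beta}$.*

**Remark 2.** Theorem 2 limits every guarantee proved against non-causal policies. It gives no upper bound on the efficiency ratio, whose benchmark is the causal region $\Lambda$. Its networks and deadlines are very large, with size depending on $\beta$.

## IV. Analysis Technique

*From Gain to Stability.* The *gain* of a schedule is the total weight it delivers. Let $\mathrm{OPT}$ be the largest gain achievable within a frame from the packets arriving in that frame. The following is a version of the Lyapunov argument of [1] for our frames.

**Proposition 1.** *Suppose a policy uses the frames and weights of Section III-A, and its expected gain is at least $\rho_0\mathrm{OPT}$ for every fixed arrival pattern in a frame. Then it supports $\rho\Lambda_{NC}$ for every $0<\rho<\rho_0$.*

*Gain Analysis.* Promotion increases the delivery probability of a packet by an amount of order $\theta$. In exchange, an immature packet can be displaced by one of $\beta$ neighbors, at a cost of order $\beta\theta\delta$. The benefit dominates when $\delta$ is a small multiple of $1/\beta$. Promotion may need $\beta$ mature neighbors to have all been drawn before, which allows $\theta\approx\delta^\beta$. Section V-B makes this precise.

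*Construction for the Converse.* A non-causal reference schedule repeatedly picks a few schedules from a random list. If a causal policy is confined to listed schedules, it loses about one packet for each packet it delivers. Two mechanisms make leaving the list unprofitable. Small deviations conflict with lighter packets that are early in their lifetimes and hence mostly undelivered. Large deviations conflict with packets that arrive on faster time scales. Sections V-C and V-D give the construction and its analysis.

## V. Proofs of Main Results

### A. Proof of Proposition 1

Let $\lambda=\rho\lambda^*$ with $\lambda^*\in\Lambda_{NC}$. Below, $C$ and $c$ denote positive constants, independent of $w$ and $F$, that may change from line to line.

Let $V_x$ be the expectation of $\mathrm{OPT}$ for weights $w$ and length $F$, when the chain starts in state $x$. If the chain first reaches state $y$ after $\tau$ slots, we can follow an optimal schedule for the $F$ slots starting there and truncate it at the end of the frame. This loses at most $\tau\|w\|$. Hence $V_x\ge V_y-C\|w\|$ for all $x,y$. The same argument shows that the expected deficit arrival to link $l$ in $F$ slots is at most $\lambda_lF+C$.

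Cut a schedule achieving $\lambda^*$ into blocks of $F$ slots. Packets carried into a block have total weight at most $a_{\max}d_{\max}\|w\|$. Therefore, for every $x$,
$$F\,w\cdot\lambda^*\le\max_yV_y+C\|w\|\le V_x+C\|w\|.$$

Let $L=\frac12\sum_lw_l^2$. In one slot, $L$ increases by at most $\sum_lw_l(t)(\tilde a_l(t)-I_l(t))+C$, and within a frame $|w_l(t)-w_l|\le CF$. Conditionally on the past, the expected drift over a frame is thus at most
$$-(\rho_0-\rho)F\,w\cdot\lambda^*+C\|w\|+CF^2 .$$
Links with $\lambda_l^*=0$ have zero deficit, so $w\cdot\lambda^*\ge c\|w\|$. Since $F=\lceil\sqrt{1+\|w\|}\,\rceil$, the drift is at most
$$C-c\,\mathbb E\sum_{t\in\text{frame}}\|w(t)\|.$$
Summing over the first $t$ frames, which cover the first $t$ slots, gives (1). ∎

### B. Gain Analysis of MIX-SC

Fix the weights and the arrival pattern of a frame. Then all $\pi_t$ are deterministic, and the primary and secondary sets are mutually independent. The first lemma allows arbitrary dependence within each set.

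**Lemma 1.** *Let $R_1,\dots,R_t$ be independent random sets, and let $B$ be a set of $j\ge1$ elements. Suppose $\Pr[u\in R_s]\ge x_u(s)\geq0$ for $u\in B$, and let $y_u$ be the $(j-1)$-trimmed sum of $x_u(1),\dots,x_u(t)$. Then*
$$\Pr\Big[B\subseteq\bigcup_{s\le t}R_s\Big]\ge\prod_{u\in B}\frac{y_u}{1+y_u}.$$

*Proof.* We use induction on $t$, for all $B$ at once. The claim is trivial if some $y_u=0$, which covers $t=0$. Otherwise let $y'_u$ be the $(j-1)$-trimmed sum of the first $t-1$ terms. Put $a_u=y_u/(1+y_u)$ and $b_u=y'_u/(1+y'_u)$. From $y_u-x_u(t)\le y_u'\le y_u$ we get
$$0\le a_u-b_u\le x_u(t)(1-a_u). \tag{5}$$

Condition on $Y=R_t\cap B$. If $Y=\varnothing$, the probability of covering $B$ is at least $\prod_Bb_u$. If $Y\ne\varnothing$, it is at least $\prod_{B\setminus Y}a_u$. Indeed, when $B\setminus Y$ is nonempty, the induction hypothesis deletes at most $j-2$ terms, and deleting term $t$ as well leaves a sum of at least $y_u$.

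In both cases, the conditional probability divided by $\prod_Ba_u$ is at least
$$1-\sum_{u\in B}\Big(1-\frac{b_u}{a_u}\Big)+\sum_{u\in Y}\Big(\frac1{a_u}-1\Big).$$
By (5), the expectation of this expression is at least $1$. ∎

Conditioning on $v\notin\bigcup_{s<t}P_s$ keeps the sets $P_s$ independent. A neighbor $u$ of $v$ never appears together with $v$, so its conditional marginal is $x_u(s)/(1-x_v(s))\ge x_u(s)$. The set $B$ in Step 3 consists of at most $\beta$ mature neighbors. Hence Lemma 1 gives $q_{v,t}(B)\ge\theta$.

Define
$$U_v=U_v(F+1),\qquad \mu_v=\sum_{t:\ v\text{ immature at }t}x_v(t),\qquad Q_v=\sum_tU_v(t)x_v(t)^2 .$$

**Lemma 2.** *Packet $v$ is delivered with probability at least $(1-U_v)+\theta U_v(1-U_v)-\beta\theta\mu_v$.*

*Proof.* With probability $U_v\cdot U_v(t)x_v(t)$, packet $v$ is in no primary set and first appears in a secondary set at time $t$. Given this event and $P_t$, it is promoted with probability exactly $\theta$. Summing over $t$, the probability that $v$ is delivered without appearing in any primary set is $\theta U_v(1-U_v)$.

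With probability $1-U_v$, packet $v$ appears in a primary set. Let $t$ be the first such time. Then $v$ is delivered by time $t$ unless one of its neighbors is promoted at time $t$. If $v$ is mature, Step 3 rules this out.

For any fixed $t$, given $P_t$ and $S_t$, each of the at most $\beta$ neighbors of $v$ in $S_t$ is promoted with probability at most $\theta$. So the probability that $v\in P_t$ and a neighbor is promoted is at most $\beta\theta x_v(t)$. Summing over the slots in which $v$ is immature completes the proof. ∎

**Lemma 3.** *For every packet $v$, $\ \beta\theta\mu_v\le\frac\theta9(1-U_v^\kappa)+\frac15Q_v$.*

*Proof.* If $\mu_v\le2\delta=1/\kappa$, then
$$1-U_v^\kappa\ge1-e^{-\kappa\mu_v}\ge0.6\,\kappa\mu_v=9\beta\mu_v,$$
which suffices.

Suppose $\mu_v>2\delta$. The slots in which $v$ is immature form an initial segment. Applying Definition 1 to the last one, we find a set $R$ of at most $\beta$ of these slots such that the others contribute less than $\delta$ to $\mu_v$. Thus $r=\sum_{t\in R}x_v(t)$ satisfies $r\ge\mu_v/2$ and $\delta\le r\le\beta\le1/\delta$. Also,
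$$\sum_{t\in R}U_v(t)x_v(t)\ge(1-\delta)\Big(1-\prod_{t\in R}(1-x_v(t))\Big)\ge(1-\delta)\frac r{1+r}.$$
By Cauchy–Schwarz, and since $r/(1+r)^2\ge\delta/(1+\delta)^2$,
$$Q_v\ge\frac{(1-\delta)^2r^2}{\beta(1+r)^2}\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2\frac{\delta\mu_v}{2\beta}\ge\frac{0.45\,\delta\mu_v}\beta .$$
Finally, $\beta^2\theta/\delta\le\beta^2\delta^{\beta-1}\le1/15<0.09$ for $\beta\ge2$. Hence $Q_v/5\ge\beta\theta\mu_v$. ∎

**Theorem 3.** *In a graph of interference degree at most $\beta$, with $\beta\geq2$, the expected gain of MIX-SC in a frame is at least $\rho_0\mathrm{OPT}$ for every fixed arrival pattern and all nonnegative packet weights.*

*Proof.* Let $O_t$ be the set sent at time $t$ by an optimal schedule. First-order optimality in (4) gives
$$\sum_{v\in O_t}w_v\varphi(U_v(t+1))\le\sum_vw_v\varphi(U_v(t+1))x_v(t).$$
The sets $O_t$ are disjoint, and $\varphi(U_v)\le\varphi(U_v(t+1))\le\rho_0$. Therefore
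$$\rho_0\mathrm{OPT}\le\sum_vw_v\Big[\rho_0-\varphi(U_v)+\sum_t\varphi(U_v(t+1))x_v(t)\Big]. \tag{6}$$
Using $\varphi'\ge2/5$, and bounding the denominator below by $U_v(t)$ from above, we have
$$\int_{U_v(t+1)}^{U_v(t)}\frac{\varphi(\xi)}\xi\,d\xi\ge\varphi(U_v(t+1))x_v(t)+\frac15U_v(t)x_v(t)^2 .$$
So the bracket in (6) is at most
$$\rho_0-\varphi(U_v)+\int_{U_v}^1\frac{\varphi(\xi)}\xi\,d\xi-\frac{Q_v}5=(1-U_v)+\theta U_v(1-U_v)-\frac\theta9(1-U_v^\kappa)-\frac{Q_v}5 .$$
By Lemmas 2 and 3, this is at most the probability that $v$ is delivered. ∎

Theorem 1 follows from Theorem 3, Proposition 1 and (3).

### C. Construction of the Network and Traffic for Theorem 2

*Parameters.* Fix an integer $h\ge4$ and put $\gamma=1/h$. Let $d$ be the largest even integer at most $\beta/(2^h+6)$, and set
$$A=\lfloor d^{1/(h+1)}\rfloor,\qquad m=4A^2,\qquad \eta=2/A^2,\qquad n=\beta^\beta,\qquad \epsilon=1/n,$$
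$$e_i=2^{2^id}\,(2A^{-i})^{(1-3\gamma)2^id}+\epsilon\qquad(i\in\{1,h\}).$$
We take $\beta$ large enough that $\gamma d\ge1$, $8A^4+1\le d$, and
$$\frac9{\gamma^2d}\le\frac1{8A^h},\qquad e_1\le\frac\gamma{8A^h},\qquad \eta+\frac9{\sqrt d}\le\frac\gamma{8A}. \tag{7}$$

*Two Combinatorial Tools.* By Friedman's theorem [13], for every even $d\geq4$ and every sufficiently large number of vertices, there is a simple $d$-regular graph whose nontrivial adjacency eigenvalues have absolute value at most $3\sqrt d$. Call such a graph an *expander*.

**Lemma 4.** *The following hold in an expander.*

*(a) If a family of disjoint vertex sets has no edges between different members, then the members other than a largest one have total density at most $9/\sqrt d$.*

*(b) If a function $y$ from the vertices to $[0,1]$ has mean $\bar y\le\gamma$, then the vertices whose neighbors have average value at least $2\gamma$ have density at most $9\bar y/(\gamma^2d)$.*

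*Proof.* Put $\sigma=3/\sqrt d$. By the expander mixing lemma [14], any two sets of density greater than $\sigma$ are joined by an edge. If (a) fails, every member must therefore have density at most $\sigma$. Some union of members then has density in $(\sigma,2\sigma]$, and the remaining members have density greater than $\sigma$, a contradiction.

For (b), the neighborhood average has mean $\bar y$ and variance at most $\sigma^2\operatorname{Var}(y)\le\sigma^2\bar y$. Apply Chebyshev's inequality. ∎

The second tool uses the random construction with deletion of Erdős and Hajnal [12]. Given disjoint pools $\mathcal P_1,\dots,\mathcal P_V$, consider a family $\mathcal O\subseteq\prod_a\mathcal P_a$. Call its members *options*, and view them also as sets. A list of options is *separated* if no option meets two of its entries. In particular, its entries are disjoint.

**Lemma 5.** *Fix $V\ge2$, $J$, $C_0$ and $\epsilon>0$. For all large $T$ and all pools with sizes in $[T,C_0T]$, there is a family $\mathcal O$ with the following properties.*

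*(a) If $o\in\mathcal O$ and $v\notin o$, at most one element of $o$ lies in a common option with $v$.*

*(b) Let $L_a\subseteq\mathcal P_a$ have density at least $\epsilon/2$ for each $a$. There is a distribution on separated lists $(o_1,\dots,o_J)$ of options in $\prod_aL_a$ such that, for all sets $Z_a\subseteq L_a$, the array $(\mathbf 1[o_j(a)\in Z_a])_{j,a}$ is within total variation distance $\epsilon/2$ of an array of independent Bernoulli$(|Z_a|/|L_a|)$ variables.*

*Proof.* Fix a small $\xi>0$ and an integer $C\ge C_0V/\xi^2$. Draw $CT$ independent uniform tuples. There are at most $2^{C_0VT}$ product sets. By Hoeffding's inequality, with probability tending to one, the fraction of draws in each product set is within $\xi$ of its density.

The expected number of pairs of draws that agree in two pools is $O(1)$. So is the expected number of triples whose three pairs agree in three different pools. Call an ordered pair of draws *close* if some draw meets both. The expected number of close pairs is $O(T)$. By Markov's inequality, we can fix an outcome that also has at most $\sqrt T$ configurations of the first two kinds and at most $T^{3/2}$ close pairs. Delete the draws in configurations of the first two kinds, and let $\mathcal O$ be the rest. Every product set now has error at most $2\xi$.

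If $v\notin o$ shared options with two elements of $o$, these options and $o$ would form a deleted configuration. This proves (a).

For (b), the product $\prod_aL_a$ has density at least $(\epsilon/2)^V$, so it contains $\Omega(T)$ options when $\xi$ is small. Draw $J$ of them independently and uniformly, and condition on separation, which has probability $1-O(T^{-1/2})$. Each pattern of the indicators of one option corresponds to a product set. Taking $\xi$ small and then $T$ large gives the stated distance. ∎

*Stacks.* A *stack* with parameters $(\Delta,N,T)$, where $n$ divides $T$, runs in *rounds* of $\Delta$ slots. It has *layers* $\ell=1,\dots,n$.

- Layer $\ell$ has $2^\ell N$ *sites*, identified with $\mathbb Z_{2^\ell N}$, and an expander $X_\ell$ on these sites.
- For $i\in\{0,1,h\}$, site $a$ of layer $\ell$ and site $a'$ of layer $\ell+i$ are *adjacent* if $a$ and $a'\bmod 2^\ell N$ are adjacent in $X_\ell$. Thus $a$ has $2^id$ adjacent sites in layer $\ell+i$, and at most $(2^h+5)d$ in total.
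- Each site of layer $\ell$ holds a pool of $(1+\epsilon)A^{\ell+1}T\Delta$ packets, each of weight $(2A)^{-\ell}$. They all arrive when the stack starts and expire after $A^{\ell+1}T$ rounds.

The weights serve only to compare schedules. Apply Lemma 5 to the pools, with $J=n\Delta$.

We now define a *reference schedule*. In a given round, a packet is *live* if the reference has not sent it in an earlier round. At the start of each round, draw a list of $n\Delta$ options from Lemma 5(b), with $L_a$ the live packets at site $a$. The packets in these options are *listed* during the round. The reference picks $\Delta$ of the listed options uniformly at random and sends the unexpired packets of one of them in each slot. At least an $\epsilon/2$ fraction of each pool always remains live, so the process is well defined.

Consider a competing causal policy that sends at most one packet per site in a slot, as our graph will require. In a given round, a packet is *pending* if this policy has not sent it in an earlier round. Let $u_a$ be the fraction of the live packets at site $a$ that are pending, and let $u_\ell$ be its average over layer $\ell$. If a layer has used at most a fraction $\alpha\le1/2$ of its lifetime, then at each of its sites
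$$1-u_a\le\frac\alpha{1-\alpha}\le2\alpha. \tag{8}$$

For $i\in\{1,h\}$, a site of layer $\ell$ is *$i$-exposed* for an option $o$ if the packet of $o$ is pending at fewer than $3\gamma2^id$ of its adjacent sites in layer $\ell+i$. A round is *good* if the following hold for every listed option $o$ and every unexpired layer $\ell$:

- **(G1)** The packet of $o$ is pending at no more than a fraction $u_\ell+\epsilon$ of the sites of the layer.
- **(G2)** For $i\in\{1,h\}$ with $\ell+i\le n$, at most a fraction $e_i$ of the sites of the layer are $i$-exposed for $o$.

While layer $\ell$ is unexpired, (8) applies to layer $\ell+i$ with $\alpha=A^{-i}$. For the independent array of Lemma 5(b), a union bound therefore shows that a site is $i$-exposed with probability at most $e_i-\epsilon$. Each fraction in (G1) and (G2) is then an average of at least $N$ indicators, each depending on a bounded number of the others. By Chebyshev's inequality, the probability that any condition fails is at most $\epsilon/2$ when $N$ is large, uniformly in the $u_a$.

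Given $\Delta$, we choose such an $N$ and then choose $T$ large enough for Lemma 5. Conditionally on the past, each round is then good with probability at least $1-\epsilon$.

*Levels.* We use *levels* $k=1,\dots,mn$. Their parameters $(\Delta_k,N_k,T_k)$ are chosen successively as above, with $N_k$ a multiple of $N_{k-1}$ and
$$\Delta_1=1,\qquad \Delta_{k+1}=(R+A^{n+1})T_k\Delta_k,\qquad R=2mn^2A^{n+1}.$$
Let $N^*=N_{mn}$. A *wave* of level $k$ consists of $N^*/N_k$ stacks that start together. We give the sites in its layer $\ell$ the *positions* $1,\dots,2^\ell N^*$, with each stack occupying an interval. These level-$k$ intervals refine those of all higher levels.

An *epoch* of level $k$ lasts $\Delta_{k+1}$ slots and contains waves $r=0,\dots,R-1$. Wave $r$ starts after $rT_k$ rounds, so all its packets expire within the epoch. The epochs of each level run back to back, and different stacks use independent randomness. The lifetime of a packet thus lies within a single round of every higher level. A *period* is one epoch of the top level, and periods repeat independently.

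*Links and Interference.* The *tag* of a packet records the lists of all higher-level stacks at its arrival time. These lists do not change during its lifetime. We create a link for each packet of a period and each possible tag. The packet arrives on the link of its actual tag, and the link inherits the packet's weight.

A packet of level $k$, wave $r$, layer $\ell$ and position $p$, together with all its links, belongs to
$$\text{the }cell\ \ (k,\ \ell,\ r\bmod A^{\ell+1},\ p)\qquad\text{and the }column\ \ (\ell,\ r\bmod A^{\ell-1},\ p).$$
A column contains $A^2$ cells of each level. Two links interfere in exactly the following cases.

- **(I1)** They belong to the same cell.
- **(I2)** Their packets lie at adjacent sites of one stack, and no option contains both.
- **(I3)** They belong to the same column, their levels satisfy $k'<k\le k'+m$, and the level-$k$ packet is not listed according to the tag of the level-$k'$ link.

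This is a fixed finite graph. Cells are cliques, and the closed neighborhood of a link is covered by at most
$$1+(2^h+5)d+2mA^2\le\beta$$
cells. So the interference degree is at most $\beta$.

The reference schedule is feasible. A cell contains at most one unexpired site at any time, which handles (I1). The reference sends a single listed option in each stack, which handles (I2) and (I3).

Finally, the traffic is a function of an irreducible finite Markov chain. Its hidden state is the time within the period, together with all random draws made so far in that period.

### D. Gain Analysis of an Arbitrary Causal Policy

Fix a causal policy and a period. For each slot and each unexpired layer of a stack, consider the following fractions of its sites:

- $s$, the fraction at which the policy sends a packet;
- $b$, the fraction at which it sends an unlisted packet;
- $z$, the largest fraction at which it sends packets of one listed option.

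Write $u$ for the layer's value of $u_\ell$, and define the *shortfall* $f=(u+\epsilon-z)^+$.

Call a slot *steady* if, at every level $k$, the number of completed rounds of the current epoch lies in $[A^{n+1}T_k,RT_k)$. At most a fraction $2mnA^{n+1}/R=\epsilon$ of the slots are not steady. In a steady slot, layer $\ell$ is unexpired in exactly $A^{\ell+1}$ consecutive waves of each level.

One packet from each site of layer $\ell$ of a level-$k$ stack has total weight $\omega=N_kA^{-\ell}$. For each pair $(k,\ell)$, the unexpired layers have total $\omega$ at most $AN^*$, with equality in steady slots. For a layer statistic $g$, define
$$\langle g\rangle=\frac{\mathbb E\sum_{\text{slots}}\ \sum_{\text{unexpired layers}}\omega\, g}{mn^2AN^*\cdot(\text{length of a period})}.$$
In this normalization, the expected gain of the policy is $\langle s\rangle$, and the gain of the reference is $\langle1\rangle\in[1-\epsilon,1]$.

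**Lemma 6.** $2\langle z\rangle+\langle f\rangle\le1+5\epsilon$.

*Proof.* Consider two sets of packets: those the policy sends while they are listed, and those the reference sends while they are pending. The first has normalized expected weight at least $\langle z\rangle$. By Lemma 5(b), the second has normalized expected weight at least $\langle u\rangle-\epsilon$.

A packet in both sets is sent by both schedules in the same round, because listed packets are live. Given the list, arrivals up to the end of that round do not depend on which options the reference picks. Hence each listed packet sent by the policy is picked with probability $1/n$. The intersection therefore has normalized expected weight at most $\epsilon$.

All packets together have normalized weight $(1+\epsilon)\langle1\rangle$. It follows that $\langle z\rangle+\langle u\rangle\le1+3\epsilon$.

In a good round, (G1) gives $z+f=u+\epsilon$. In any round, $z+f\le u+\epsilon+1$. Thus $\langle z\rangle+\langle f\rangle\le\langle u\rangle+2\epsilon$. Adding the two bounds proves the lemma. ∎

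The next two lemmas charge the remaining gain $s-z$ to shortfalls.

**Lemma 7.** $\langle s-z\rangle\le e_h+\langle(b-\eta)^+\rangle+\frac14\langle f\rangle+(h+1)\epsilon$.

*Proof.* Fix a stack, a slot in a good round, and an unexpired layer $\ell\le n-h$. Subscripts denote layers of this stack. We first show, for $i\in\{1,h\}$, that
$$f_{\ell+i}\le\gamma\quad\Longrightarrow\quad s_\ell-z_\ell\le e_i+\frac{9f_{\ell+i}}{\gamma^2d}. \tag{9}$$

Let $o$ be a listed option attaining $z_{\ell+i}$. Let $Y$ be the set of sites of layer $\ell+i$ where the packet of $o$ is pending but is not sent in this slot. By (G1), $Y$ has density at most $f_{\ell+i}$.

Suppose a site $a$ of layer $\ell$ sends a packet outside $o$. By (I2) and Lemma 5(a), at most one adjacent site sends its packet of $o$. So either $a$ is $i$-exposed, or it has at least $3\gamma2^id-1\ge2\gamma2^id$ adjacent sites in $Y$.

For a vertex $a'$ of $X_\ell$, let $y(a')$ be the fraction of the $2^i$ sites of layer $\ell+i$ congruent to $a'$ that lie in $Y$. The mean of $y$ is the density of $Y$. By (G2) and Lemma 4(b), the sites of layer $\ell$ that send packets outside $o$ have density at most $e_i+9f_{\ell+i}/(\gamma^2d)$. This density is at least $s_\ell-z_\ell$, proving (9).

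We now claim that
$$s_\ell-z_\ell\le e_h+(b_\ell-\eta)^++\frac{f_{\ell+1}}{8A}+\frac{f_{\ell+h}}{8A^h}. \tag{10}$$

**Case 1:** $f_{\ell+h}\le\gamma$. Use (9) with $i=h$ and the first inequality in (7).

**Case 2:** $f_{\ell+h}>\gamma$ and $f_{\ell+1}\le\gamma$. Use (9) with $i=1$. By (7), its two terms are at most $f_{\ell+h}/(8A^h)$ and $f_{\ell+1}/(8A)$, respectively.

**Case 3:** $f_{\ell+1}>\gamma$. Since the list is separated, listed packets sent at adjacent sites belong to the same listed option. Lemma 4(a) and (7) give
$$s_\ell-z_\ell\le b_\ell+\frac9{\sqrt d}\le(b_\ell-\eta)^++\frac{f_{\ell+1}}{8A}.$$

This proves (10). Multiply it by $\omega_\ell=A^i\omega_{\ell+i}$ and sum. The two shortfall terms contribute at most $\langle f\rangle/8$ each. Rounds that are not good contribute at most $\epsilon$, and the last $h$ layers contribute at most $h\epsilon$. ∎

**Lemma 8.** $\langle(b-\eta)^+\rangle\le\frac14\langle f\rangle+2\epsilon$.

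*Proof.* Fix a steady slot, a layer index $\ell$, and a residue modulo $A^{\ell-1}$. Consider only layer $\ell$ of the $A^2$ waves per level that have this residue and in which this layer is unexpired. All their packets have the same weight.

Let $Y_k$ be the set of positions at which the policy sends an unlisted packet in one of these waves of level $k$. For a set $Y$ of positions, put
$$\Phi_k(Y)=\sum_{D}\big(|Y\cap D|-\eta|D|\big)^+,$$
where $D$ ranges over the level-$k$ intervals. The sum of $|D|(b-\eta)^+$ over the level-$k$ layers under consideration is at most $A^2\Phi_k(Y_k)$.

At level $k'$, the youngest of the $A^2$ waves has used at most a fraction $A^{-2}$ of the lifetime of layer $\ell$. By (8), $u\ge1-\eta$ in each of its stacks, so $(1-s-\eta)^+\le f$. Let $E_{k'}$ be the set of positions at which the policy sends nothing from this wave. Then
$$\Phi_{k'}(E_{k'})\le\sum_{\text{stacks of this wave}}|D|\,f. \tag{11}$$

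By (I3), the sets $Y_k$ with $k'<k\le k'+m$ are pairwise disjoint and contained in $E_{k'}$. Summing over these $k$,
$$\sum_k\Phi_k(Y_k)\le\sum_k\Phi_{k'}(Y_k)\le\Phi_{k'}(E_{k'}).$$
The first inequality holds because level-$k'$ intervals refine level-$k$ intervals. The second holds because $t\mapsto(t-\eta|D|)^+$ is nondecreasing and superadditive for $t\ge0$.

Sum over $k'$. Every level $k>m$ is counted $m=4A^2$ times, so
$$A^2\sum_{k>m}\Phi_k(Y_k)\le\frac14\sum_{k'}\Phi_{k'}(E_{k'}).$$
Apply (11), multiply by the packet weight, and sum over residues, layer indices and steady slots. The first $m$ levels and the slots that are not steady contribute at most $\epsilon$ each. ∎

*Proof of Theorem 2.* Lemmas 6–8 give
$$\langle s\rangle\le\langle z\rangle+\tfrac12\langle f\rangle+e_h+(h+3)\epsilon\le\tfrac12+e_h+(h+6)\epsilon .$$
Recall that $\langle1\rangle\ge1-\epsilon$ and $\epsilon\le e_h$. For large $\beta$, every causal policy therefore has expected gain at most $\frac12+(h+9)e_h$ times that of the reference, in every period.

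Let $\lambda^*\in\Lambda_{NC}$ be the vector of service rates of the reference. Suppose a causal policy supports $\rho\lambda^*$. Multiplying (2) by the link weights and summing gives $\rho\le\frac12+(h+9)e_h$.

For fixed $h$, we have $d\sim\beta/(2^h+6)$ and $\log A\sim(\log\beta)/(h+1)$. Hence
$$e_h=\beta^{-(c_h+o(1))\beta},\qquad c_h=\Big(1-\frac3h\Big)\cdot\frac h{h+1}\cdot\frac{2^h}{2^h+6}.$$
Since $c_h\to1$, we can fix $h$ with $c_h>c$. Then $(h+9)e_h<\beta^{-c\beta}$ for all large $\beta$. ∎

Corollary 2.1 follows from Theorems 1 and 2.

## VI. Conclusion

A bounded interference degree lets a randomized causal policy stay above one half of the non-causal region by a margin that does not depend on network size or deadlines. The best worst-case margin is $\beta^{-(1+o(1))\beta}$. Our bounds do not determine $\rho^\star(\beta)$ for small $\beta$, and the true margin may be much larger under primary interference or in geometric networks. Finding those margins, and attaining them with low-complexity policies, remain open.
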